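\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Pexit}{P_{\mathrm{exit}}(T,x_0)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Finite-Time Safety under State Estimation:\\ A Short Proof by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter that acts on noisy measurements must protect a state that it never observes. Lin and Egerstedt bounded the probability that the true state leaves the safe set in finite time. They assume that a barrier constraint is enforced whenever the estimated barrier value is nonnegative, and that the innovation and the error of this estimate are conditionally sub-Gaussian with deterministic proxies. In this paper, we prove their theorem, with the same assumptions and constants, by taking the bound as its own induction hypothesis. The only tool is a Jensen-type inequality with a two-line proof, which handles both sources of uncertainty. No auxiliary martingale, maximal inequality, or stopping time is needed. Under the same assumptions, the induction also yields a sharper bound.
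\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Control barrier functions (CBFs) turn a safety requirement into a constraint on the control input \cite{ames}. When the dynamics and the sensors are noisy, this constraint can only be imposed on an estimate, while the requirement still concerns the true state. Safety can then fail in two ways: the estimate may be driven to the boundary of the safe set, or the true state may be outside although the estimate is well inside.

Lin and Egerstedt \cite[Theorem III.1]{lin} account for both failures in an explicit bound on the finite-time exit probability. Each of their assumptions concerns a single time step, whereas their proof works with whole trajectories of several auxiliary processes. It is natural to ask whether the bound can be checked directly, one step at a time.

\subsection{Related Work}
\subsubsection{Safety via Martingales}
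The usual route to a finite-time safety bound is to construct a nonnegative supermartingale and apply the maximal inequality of Ville \cite{ville} (see, e.g., \cite{kushner,cosner}). Exponential constructions appear in \cite{steinhardt,fushimi}, and \cite{fushimi} allows general time-dependent decreasing functions of the barrier value. These works assume that the state is known. For linear systems with a Kalman filter and an upper-bounded barrier, \cite{zhao} combines the bound of \cite{cosner} with a separate bound on the estimation error.

The proof in \cite{lin}, which is the only earlier proof of its theorem known to us, also takes this route. It forms a martingale from the innovations, builds an exponential supermartingale from it, and derives a maximal tail bound of Azuma--Hoeffding type \cite{hoeffding,azuma}. It then splits the exit event in two, compares the rescaled estimate with the martingale along each trajectory, and treats the estimation error by a second exponential-moment argument.

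\subsubsection{Safety via Backward Induction}
Safety probabilities of Markov systems obey a backward recursion \cite{abate}, and \cite{laurenti,chen} use this recursion to derive barrier certificates for fully observed systems. The proof of \cite[Theorem 1]{chen} is the closest in form to ours. Induction on the number of steps is also an established way of proving martingale tail bounds (see, e.g., Bentkus \cite{bentkus}). The function that we propagate is the Chernoff bound \cite{chernoff}, and the device of keeping the infimum over its parameter inside the induction is used in online learning \cite{rakhlin}. We claim none of these ideas as new. Our contribution is an induction hypothesis that carries the estimate and the unobserved state together.

\subsection{Contributions}
Throughout, we work under the barrier constraint and the conditional sub-Gaussian assumptions of \cite{lin}.
\begin{itemize}
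\item We prove \cite[Theorem III.1]{lin} in full from one elementary inequality and one backward induction. The argument takes for granted only the basic properties of conditional expectation.
\item We show that the same induction multiplies each estimation-error term of the bound by a further Gaussian factor. For linear Gaussian systems with an affine barrier, controlled so that the constraint holds with equality and no variance margin, the refined bound has the exact exponential rate as the initial margin grows over a fixed horizon.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} proves the elementary inequality, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:refined}, which is not needed for that proof, gives the refinement and the linear case. Section~\ref{sec:conclusion} summarizes the results.

\section{Preliminaries}\label{sec:prelim}
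Let $(\mathcal{F}_k)_{k\ge0}$ be a filtration, and write $\Ek$ and $\Pk$ for expectation and probability conditioned on $\mathcal{F}_k$. Relations between random variables are meant almost surely.

\begin{definition}[Conditionally sub-Gaussian]\label{def:subG}
An integrable random variable $X$ is sub-Gaussian given $\mathcal{F}_k$, with deterministic proxy $s\ge0$, if
\begin{equation*}
\Ek\big[e^{\theta(X-\Ek[X])}\big]\le e^{\theta^2s/2},\quad\forall\theta\in\R.
\end{equation*}
\end{definition}
\noindent In that case $cX+d$ has proxy $c^2s$ for any constants $c,d$.

For $a\in\R$ and $v\ge0$, define
\begin{equation}\label{eq:G}
G(a,v)=\inf_{\theta\ge0}e^{-\theta a+\theta^2v/2}
=\begin{cases}
1,&a\le0,\\
e^{-a^2/(2v)},&a>0,
\end{cases}
\end{equation}
where $e^{-a^2/0}$ is read as $0$ for $a>0$. The function $G$ is nonincreasing in $a$. The next lemma says that an expectation can be moved inside $G$ at the price of adding the proxy to $v$.

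\begin{lemma}[Jensen-type inequality]\label{lem:jensen}
If $X$ is sub-Gaussian given $\mathcal{F}_k$ with proxy $s$, then for every constant $v\ge0$,
\begin{equation*}
\Ek[G(X,v)]\le G(\Ek[X],\,v+s).
\end{equation*}
\end{lemma}
\begin{proof}
For each $\theta\ge0$, \eqref{eq:G} and Definition~\ref{def:subG} give
\begin{equation*}
\Ek[G(X,v)]\le\Ek\big[e^{-\theta X+\theta^2v/2}\big]\le e^{-\theta\Ek[X]+\theta^2(v+s)/2}.
\end{equation*}
Take the infimum over rational $\theta\ge0$, which by continuity equals the infimum over all $\theta\ge0$.
\end{proof}

\section{Safety Bound under State Estimation Uncertainty}\label{sec:main}
We first recall the setting of \cite{lin}. The state $x_k$ lies on a smooth manifold $\mathcal{M}$, starts from a given $x_0$, and obeys
\begin{equation*}
x_{k+1}=F(x_k,u_k,\varepsilon_k),\qquad z_k=H(x_k,\epsilon_k),
\end{equation*}
where $z_k$ is the measurement and the $\varepsilon_k$, $\epsilon_k$ are independent centered Gaussian noises. The input $u_k$ is measurable with respect to the available information $\mathcal{F}_k=\sigma(x_0,u_{0:k-1},z_{0:k})$.

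The safe set is $\{x\in\mathcal{M}\mid h(x)\ge0\}$ with $h\in C^2(\mathcal{M})$. Let $Y_k=h(x_k)$ be the true barrier value and $\Yt_k=\Ek[Y_k]$ its estimate, so that $\Yt_0=h(x_0)$. As in \cite{lin}, the moments that appear are understood to exist. The quantity to be bounded is
\begin{equation*}
\Pexit=\mathbb{P}\Big\{\min_{0\le k\le T}Y_k<0\Big\}.
\end{equation*}

\begin{definition}[SEA-SCBF \cite{lin}]
We call $h$ a state estimation-aware stochastic CBF with rate $\alpha\in(0,1]$ if, at every step $k$ with $\Yt_k\ge0$, some admissible input $u_k$ and some coefficient $\beta_k\ge0$, both $\mathcal{F}_k$-measurable, achieve
\begin{equation}\label{eq:cbf}
\Ek[Y_{k+1}]-\beta_k\sqrt{\operatorname{Var}[Y_{k+1}\mid\mathcal{F}_k]}\ge\alpha\Yt_k.
\end{equation}
\end{definition}

The innovation and the error of the estimate are
\begin{equation*}
\Delta_{k+1}=\Yt_{k+1}-\Ek[\Yt_{k+1}],\qquad\delta_k=Y_k-\Yt_k.
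\end{equation*}
These are $\Yt_{k+1}$ and $Y_k$ centered at their conditional means. Hence, a proxy for $\Delta_{k+1}$ given $\mathcal{F}_k$ is a proxy for $\Yt_{k+1}$, and a proxy for $\delta_k$ is a proxy for $Y_k$.

\begin{theorem}[Lin and Egerstedt \cite{lin}]\label{thm:main}
Let $T\in\mathbb{N}$, let $h$ be an SEA-SCBF with rate $\alpha$, and let the applied inputs satisfy \eqref{eq:cbf} on $\{\Yt_k\ge0\}$ for each $k<T$. Suppose that, given $\mathcal{F}_k$, the variables $\Delta_{k+1}$ (for $k<T$) and $\delta_k$ (for $k\le T$) are sub-Gaussian with deterministic proxies $\bar\sigma_{k+1}^2$ and $\bar\tau_k^2$. Put $V_k=\sum_{i=1}^k\alpha^{-2i}\bar\sigma_i^2$. Then, for every $0<\eta<\alpha^T\Yt_0$,
\begin{align}
\Pexit\le{}&\exp\!\bigg(-\frac{(\Yt_0-\alpha^{-T}\eta)^2}{2V_T}\bigg)\notag\\
&+\sum_{k=0}^T\exp\!\bigg(-\frac{\eta^2}{2\bar\tau_k^2}\bigg).\label{eq:main}
\end{align}
\end{theorem}
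\begin{proof}
Define the margin and the remaining risk at step $k$ by
\begin{equation*}
Z_k=\alpha^{-k}\Yt_k-\alpha^{-T}\eta,\qquad
q_k=\Pk\Big\{\min_{k\le j\le T}Y_j<0\Big\}.
\end{equation*}
We show for $k=T,T-1,\dots,0$ that
\begin{equation}\label{eq:claim}
q_k\le G(Z_k,V_T-V_k)+\sum_{j=k}^TG(\eta,\bar\tau_j^2).
\end{equation}
Since $Z_0>0$ and $V_0=0$, taking expectations at $k=0$ gives \eqref{eq:main}.

On $\{Z_k\le0\}$, the first term on the right of \eqref{eq:claim} equals $1$, and there is nothing to prove. We therefore work on $\{Z_k>0\}$, where $\Yt_k>\alpha^{k-T}\eta\ge\eta$. By Lemma~\ref{lem:jensen},
\begin{equation}\label{eq:now}
\Pk\{Y_k<0\}\le\Ek[G(Y_k,0)]\le G(\Yt_k,\bar\tau_k^2)\le G(\eta,\bar\tau_k^2),
\end{equation}
which settles $k=T$. For $k<T$, the constraint \eqref{eq:cbf} is in force, so $\Ek[\Yt_{k+1}]=\Ek[Y_{k+1}]\ge\alpha\Yt_k$, i.e., $\Ek[Z_{k+1}]\ge Z_k$. As $Z_{k+1}$ has proxy $V_{k+1}-V_k$, Lemma~\ref{lem:jensen} also gives
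\begin{align}
\Ek[G(Z_{k+1},V_T-V_{k+1})]&\le G(\Ek[Z_{k+1}],V_T-V_k)\notag\\
&\le G(Z_k,V_T-V_k).\label{eq:later}
\end{align}
Finally, a violation occurs either now or later, so
\begin{equation}\label{eq:rec}
q_k\le\Pk\{Y_k<0\}+\Ek[q_{k+1}].
\end{equation}
Inserting \eqref{eq:claim} for $k+1$ into \eqref{eq:rec} and applying \eqref{eq:now} and \eqref{eq:later} yields \eqref{eq:claim} for $k$.
\end{proof}

Exponential moments still drive the result, but they now enter once, in Lemma~\ref{lem:jensen}. The work of the maximal inequality is done by the fact that $G=1$ when the margin is used up. Indeed, the proof uses nothing about the system beyond the proxies and the inequality $\Ek[Y_{k+1}]\ge\alpha\Yt_k$ on $\{\Yt_k\ge0\}$. It therefore applies to any martingale $(Y_k)$ with a constant $Y_0>0$ and conditionally sub-Gaussian increments. With $\alpha=1$, $\bar\tau_k=0$, and $\eta\downarrow0$, it gives the maximal Azuma--Hoeffding bound
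\begin{equation*}
\mathbb{P}\Big\{\min_{0\le k\le T}Y_k<0\Big\}\le e^{-Y_0^2/(2V_T)}.
\end{equation*}
This bound, which is the main ingredient of the proof in \cite{lin}, is here a special case.

Note also that we invoke \eqref{eq:cbf} only where it is assumed. The pathwise comparison in \cite[Eq.~(21)]{lin} is stated for all $k$, although \eqref{eq:cbf} may fail once $\Yt_k<0$. That step is easily repaired by stopping when the estimate first falls to $\eta$ or below. The induction needs no such step.

\section{Refined Bound and Linear Systems}\label{sec:refined}
\subsection{Refined Bound}
The last inequality in \eqref{eq:now} treats the estimate as if it were always at the threshold $\eta$. Keeping the actual margin gives a stronger result. Let
\begin{equation*}
\eta_k=\alpha^{k-T}\eta,\qquad W_k=V_k+\alpha^{-2k}\bar\tau_k^2.
\end{equation*}

\begin{theorem}\label{thm:refined}
Under the assumptions of Theorem~\ref{thm:main}, for every $0<\eta<\alpha^T\Yt_0$ and with $Z_0=\Yt_0-\alpha^{-T}\eta$,
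\begin{equation}\label{eq:refined}
\Pexit\le G(Z_0,V_T)+\sum_{k=0}^TG(\eta_k,\bar\tau_k^2)\,G(Z_0,W_k).
\end{equation}
\end{theorem}
\begin{proof}
We repeat the induction with \eqref{eq:claim} replaced by
\begin{equation*}
q_k\le G(Z_k,V_T-V_k)+\sum_{j=k}^TG(\eta_j,\bar\tau_j^2)\,G(Z_k,W_j-V_k).
\end{equation*}
This is again trivial on $\{Z_k\le0\}$. On $\{Z_k>0\}$, we have $\Yt_k^2=(\eta_k+\alpha^kZ_k)^2\ge\eta_k^2+\alpha^{2k}Z_k^2$, so the first two inequalities in \eqref{eq:now} give
\begin{equation*}
\Pk\{Y_k<0\}\le G(\eta_k,\bar\tau_k^2)\,G(Z_k,W_k-V_k).
\end{equation*}
This is the term $j=k$, and it settles $k=T$. For $k<T$, the derivation of \eqref{eq:later} remains valid when $V_T$ is replaced by any constant that is at least $V_{k+1}$, in particular by $W_j$ with $j>k$. Applying it term by term to the bound on $q_{k+1}$ in \eqref{eq:rec} completes the induction.
\end{proof}
Since $\eta_k\ge\eta$ and $G\le1$, each term of \eqref{eq:refined} is at most the corresponding term of \eqref{eq:main}.

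\subsection{Linear Gaussian System with Affine Barrier}
Consider $x_{k+1}=Ax_k+Bu_k+\varepsilon_k$ and $z_k=Hx_k+\epsilon_k$, with unconstrained inputs and $h(x)=c^\top x-b$, where $B^\top c\ne0$. Take $\beta_k=0$, and let $u_k$ be the input of least norm that satisfies \eqref{eq:cbf} with equality, whatever the sign of $\Yt_k$.

This input is affine in $\Ek[x_k]$, so the states and measurements are jointly Gaussian. The residuals $\Delta_{k+1}$ and $\delta_k$ are therefore centered Gaussian variables independent of $\mathcal{F}_k$. Their variances do not depend on $x_0$, and we take them as the proxies. Iterating $\Yt_{k+1}=\alpha\Yt_k+\Delta_{k+1}$ gives
\begin{equation*}
\alpha^{-k}Y_k=\Yt_0+\sum_{i=1}^k\alpha^{-i}\Delta_i+\alpha^{-k}\delta_k\sim\mathcal{N}(\Yt_0,W_k).
\end{equation*}
Suppose that $W=\max_{k\le T}W_k$ is positive, and let $\Phi$ be the standard normal distribution function. Using the step at which $W_k=W$ for the lower bound, and \eqref{eq:refined} with $V_T\le W$ for the upper bound, we obtain
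\begin{equation*}
\Phi\big(-\Yt_0/\sqrt{W}\big)\le\Pexit\le(T+2)\,e^{-Z_0^2/(2W)}.
\end{equation*}
As $\Yt_0\to\infty$ with $T$ and $\eta$ fixed, the logarithms of both outer expressions are asymptotic to $-\Yt_0^2/(2W)$. Hence, \eqref{eq:refined} has the exact exponential rate for this closed loop.

The bound \eqref{eq:main} misses this rate when $V_T$ and $\bar\tau=\max_{k\le T}\bar\tau_k$ are both positive. To see this, let $D=\sqrt{V_T}+\alpha^{-T}\bar\tau$. Since $Z_0+\alpha^{-T}\eta=\Yt_0$, one of the ratios $Z_0/\sqrt{V_T}$ and $\eta/\bar\tau$ is at most $\Yt_0/D$. The right-hand side of \eqref{eq:main} is thus at least $e^{-\Yt_0^2/(2D^2)}$ for every admissible $\eta$, while $D^2>V_T+\alpha^{-2T}\bar\tau^2\ge W$.

\section{Conclusion}\label{sec:conclusion}
Under the barrier constraint and the conditional sub-Gaussian assumptions of \cite{lin}, the finite-time safety bound reproduces itself from one step to the preceding one. A single Jensen-type inequality verifies this for both the innovation and the estimation error, which reduces the proof to a short induction. Keeping the current margin in that induction sharpens the bound without further assumptions.

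\begin{thebibliography}{99}
\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.
\bibitem{lin} R.~Lin and M.~Egerstedt, ``Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups,'' arXiv:2601.16198, 2026.
\bibitem{ville} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars, 1939.
\bibitem{kushner} H.~J. Kushner, \emph{Stochastic Stability and Control}. New York: Academic Press, 1967.
\bibitem{cosner} R.~K. Cosner, P.~Culbertson, A.~J. Taylor, and A.~D. Ames, ``Robust safety under stochastic uncertainty with discrete-time control barrier functions,'' arXiv:2302.07469, 2023.
\bibitem{steinhardt} J.~Steinhardt and R.~Tedrake, ``Finite-time regional verification of stochastic non-linear systems,'' \emph{Int. J. Robot. Res.}, vol.~31, no.~7, pp.~901--923, 2012.
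\bibitem{fushimi} S.~Fushimi, K.~Hoshino, and Y.~Nishimura, ``Safety-critical control for discrete-time stochastic systems with flexible safe bounds using affine and quadratic control barrier functions,'' arXiv:2501.09324, 2025.
\bibitem{zhao} J.~Zhao, Z.~Cai, and X.~Yin, ``Output-feedback safe control of discrete-time stochastic systems with chance constraints,'' arXiv:2604.12956, 2026.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
\bibitem{abate} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry, ``Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems,'' \emph{Automatica}, vol.~44, no.~11, pp.~2724--2734, 2008.
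\bibitem{laurenti} L.~Laurenti and M.~Lahijanian, ``A unifying perspective for safety of stochastic systems: From barrier functions to finite abstractions,'' arXiv:2310.01802, 2023.
\bibitem{chen} Y.~Chen, S.~Li, and X.~Yin, ``On the construction of barrier certificates: A dynamic programming perspective,'' arXiv:2507.17222, 2025.
\bibitem{bentkus} V.~Bentkus, ``An inequality for tail probabilities of martingales with differences bounded from one side,'' \emph{J. Theoret. Probab.}, vol.~16, pp.~161--173, 2003.
\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.
\bibitem{rakhlin} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Relax and localize: From value to algorithms,'' arXiv:1204.0870, 2012.
\end{thebibliography}
\end{document}
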